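# Collaborative Filtering from Implicit Feedback with Near-Optimal Guarantees at Every History Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that sees only clicks or purchases must learn its user types from unlabelled histories. The Method of Moments does this with guarantees, but they depend on the worst-conditioned direction of the whole model and do not determine what a longer history is worth. We give a polynomial-time estimator whose error for each type depends on that type's frequency $\pi$, its separation $\Delta$ from nearby types, and the history length $n\ge3$. With $N$ users, the squared error is of order $1/(N\pi^2n^3\Delta^4)$ while $n\Delta^2\le1$. It then falls exponentially in $n\Delta^2$ until it reaches $1/(N\pi n)$, the rate for labelled users. The constants are absolute, the number of items does not appear, the number of types enters through a logarithm, and the model need not have full rank. We prove lower bounds that match up to this logarithm and the constant in the exponent. We also show that exact inversion of the first three moments cannot attain these rates.

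## 1 Introduction

Many recommendation systems receive no ratings and must work from logs of user-item interactions. Latent class models [2], weighted matrix factorization [3] and pairwise ranking [4] are standard tools for such logs. They are usually fitted by local optimization, with no guarantee that the parameters are recovered.

Dasgupta [1] applied the tensor method of Anandkumar et al. [5] to this problem. Suppose that there are $K$ latent states, and let $\sigma_1$ and $\sigma$ be the largest and the $K$th largest eigenvalue of the pairwise probability matrix. For histories of bounded length, the main theorem of [1] asks for $N\gtrsim K^2\sigma^{-5}$ users. It bounds the error of each item distribution by $O(\sqrt{\sigma_1}\,\sigma^{-5/2}N^{-1/2})$.

Several other guarantees are known. Song et al. [6] analyze a kernel version of the tensor method with $N\gtrsim K^2\sigma^{-3}$ and a whitened tensor error of order $\sigma^{-3/2}N^{-1/2}$. Rabani, Schulman and Swamy [7] remove the rank assumption, using $2K-1$ draws per user and a sample size exponential in $K$. Wei and Nguyen [8] show that the posterior contracts at rate $(Nn)^{-1/2}$ up to a logarithm, with a constant that depends in an unspecified way on the true mixture. Nguyen and Ho [9] obtain minimax rates in the separation and the document length for the related Dirichlet admixture model. They use maximum likelihood, fix the number of topics and the vocabulary, and bound the weights from below. Ray et al. [10] recover a single component when side information about it is available.

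Here we find the joint dependence on frequency, separation and history length, with absolute constants and in polynomial time. We form moments of kernel features of whole blocks of a history, and we weight each user by the inverse square root of the local density of users. The features allow a linear functional to cancel nearby states exactly while distant states are damped. The weights stop the sampling noise of popular states from hiding rare ones.

Several ingredients are borrowed. Kernel moment tensors come from [6], and density normalization is familiar from spectral clustering [11]. Our initialization adapts the random contraction analysis of [12, 13]. The lower bound uses moment matching, as in [14].

Section 2 describes the model and the estimator. Section 3 states the bounds, and Section 4 compares them with those of the Method of Moments. The proofs are in the appendix.

## 2 Latent Variable Model

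### 2.1 Generative Model

There are $N$ independent users, $D$ items and $K\ge2$ states. A user draws a state $h$ with $P[h=k]=\pi_k>0$, and then draws $n\ge3$ items independently from the probability vector $\mu_h\in\mathbb R^D$. Repeated items are recorded. If only counts are stored, we put the items in random order. Unequal history lengths are discussed in Section 3.2.

This model, with one state per user, is the one under which the moment identities of [1] hold:
$$M_2=\sum_k\pi_k\mu_k^{\otimes2},\qquad M_3=\sum_k\pi_k\mu_k^{\otimes3}.$$

Vector norms are Euclidean or Hilbert norms. Matrix norms are operator norms unless marked $F$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Call $j\ne k$ a *neighbour* of $k$ if $n\|\mu_j-\mu_k\|^2\le1300\log N$. The *separation* $\Delta_k$ is the distance from $\mu_k$ to the affine hull of its neighbours. If there are no neighbours, it is the distance to the nearest other state. In both cases,
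$$\operatorname{dist}\big(\mu_k,\operatorname{span}\{\mu_j:j\ne k\}\big)\le\Delta_k\le\min_{j\ne k}\|\mu_j-\mu_k\|.\tag{1}$$
All the separations can be positive even when $K>D$.

Fix $\delta\in(0,1/16)$ and put
$$\ell=\log(K/\delta),\qquad\Lambda=\log(NK/\delta),\qquad\tau=\Lambda^4/N,\qquad\epsilon=C_1\sqrt{\ell/N},$$
where $C_1$ is a large absolute constant.

### 2.2 Parameter Extraction

**Blocks.** Let $b=\max(1,\lfloor n/7\rfloor)$, so that $n/13\le b\le n$. Write $\nu=\sqrt b\,\mu$ and $\nu_k=\sqrt b\,\mu_k$.

If $n\ge7$, take seven disjoint blocks of $b$ items from each history. Their count vectors, divided by $\sqrt b$, are $X_0,X_1,X_2,X_3,Y_1,Y_2,Y_3$. If $n<7$, let $Y_i$ be the indicator vector of the $i$th item and set every $X_i=0$. In both cases the seven vectors are independent given $h$, and $\mathbb E[Y_i\mid h]=\nu_h$.

**Features.** Let $\Psi$ be the feature map of the Gaussian kernel $G(x,x')=e^{-\|x-x'\|^2/2}$. Define
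$$\Phi(x,y)=\Psi(x)\otimes(1,y-x),\qquad\Phi_i=\Phi(X_i,Y_i),\qquad\psi(\mu)=\mathbb E_\mu\Phi_1,\qquad\psi_k=\psi(\mu_k).$$
For $s\in\mathbb R^D$, let $\lambda_s=\Phi(s,s)$, which is a unit vector, and let
$$\gamma_s(\mu)=\langle\lambda_s,\psi(\mu)\rangle=\mathbb E_\mu G(s,X_1).$$
Lemma 1 provides a bounded linear map $\Gamma_s$ with $\Gamma_s\Phi(x,y)=G(s,x)(1,y-s)$. Hence
$$\Gamma_s\psi(\mu)=\gamma_s(\mu)\,(1,\nu-s),\tag{2}$$
and $\mu$ can be read from any nonzero multiple of $\psi(\mu)$.

**Weighted moments.** Split the users into groups $\mathcal U_0,\mathcal U_1,\mathcal U_2$ of size $\lfloor N/3\rfloor$. Let $X_{u0}$ be the vector $X_0$ of user $u$, and set
$$\hat q_r(x)=\tau+\frac1{|\mathcal U_0|}\sum_{u\in\mathcal U_0}e^{-r\|x-X_{u0}\|^2}.$$
With $a=1/200$, we use one global weight and a family of local weights:
$$\omega(x)=\hat q_a(x)^{-1/2},\qquad\omega_s(x)=G(s,x)\,\hat q_{a/2}(s)^{-1/2}.$$

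For a weight $\omega'$, let $\hat M$ and $\hat T$ be the symmetrized averages of $\omega'(X_0)\Phi_1\otimes\Phi_2$ and $\omega'(X_0)\Phi_1\otimes\Phi_2\otimes\Phi_3$ over a fresh group of users. Their expectations are
$$M=\sum_jw_j\psi_j^{\otimes2},\qquad T=\sum_jw_j\psi_j^{\otimes3},\qquad w_j=\pi_j\,\mathbb E_{\mu_j}\omega'(X_0).\tag{3}$$
We write $T(\phi)$ for the matrix $T(\phi,\cdot,\cdot)$.

**Testing a candidate.** The test has a large constant $A$ and a small constant $\eta=\eta(A)\le A^{-2}$. Given a triple $(\mu,w,L)$, put $m_0=w^{1/3}\psi(\mu)$. The triple *passes* if $\epsilon L^3\le\eta$ and there are vectors $\phi,d$ with
$$\begin{gathered}\|\phi\|\le L,\qquad\|d\|\le A\epsilon L^2,\qquad|\langle\phi,m_0\rangle-1|\le A\epsilon L^3,\\ \|\hat T(\phi)-m_0m_0^\top-m_0d^\top-dm_0^\top\|_F\le2\epsilon L.\end{gathered}\tag{4}$$
This is a convex feasibility problem. For each passing triple we record one solution $\phi$ together with $m=m_0+d$. Two records $(\phi,m)$ and $(\phi',m')$ are *linked* if $\langle\phi,m'\rangle\ge1/2$. Lemma 4 shows that this is an equivalence relation.

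Let $\mathcal G$ be the set of powers of $1+1/N$ in $[1/N,N]$. The absolute constants $A_1,A_2$ below are fixed in Appendix D.

> **Algorithm 1: Density-Weighted Kernel Moments**
>
> **Input:** the histories, $K$ and $\delta$. **Output:** pairs $(\hat\mu,\hat\pi)$.
>
> 1. Form $\hat M,\hat T$ from $\mathcal U_1$ with weight $\omega$.
> 2. For each $s\in\{X_{u0}:u\in\mathcal U_0\}$ and all $\bar w,R\in\mathcal G$, run the search of Lemma 3 with $S=\hat T/\bar w$, $H=\hat M/\bar w+2R^{-2}I$ and $\lambda=\lambda_s$. Work in the span of $\lambda_s$ and the features of $\mathcal U_1$.
> 3. For each returned vector $y$, write $\Gamma_sy=(1,y')$. Project $(s+y')/\sqrt b$ onto the probability simplex to obtain a candidate $\mu$.
> 4. Test every candidate with all $w,L\in\mathcal G$, using $A=A_1$. From each class of linked triples, keep the candidate $\hat\mu$ of one triple with smallest $L$.
> 5. For each kept $\hat\mu$, put $s=\sqrt b\,\hat\mu$ and form $\hat T$ from $\mathcal U_2$ with weight $\omega_s$. Test $(\hat\mu,w,L)$ for all $w,L\in\mathcal G$, using $A=A_2$, and take a passing triple with smallest $L$. Output $\hat\mu$ and $\hat\pi=w\,\hat q_{a/2}(s)^{1/2}/\gamma_s(\hat\mu)$. If no triple passes, set $\hat\pi=0$.

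## 3 Implementation Detail

The algorithm needs no knowledge of the frequencies or the separations. It uses $K$ only through $\ell$ and $\Lambda$, so an upper bound on $K$ suffices.

Each search takes place in dimension at most $N+1$. The same is true of each test, since projecting $\phi$ and $d$ onto the span of $m_0$ and the observed features preserves (4).

Inner products between features are explicit. The other inner products are
$$\begin{aligned}\langle\psi(\mu),\Phi(x,y)\rangle&=\mathbb E\big[G(X,x)(1+\langle\nu-X,y-x\rangle)\big],\\ \langle\psi(\mu),\psi(\mu')\rangle&=\mathbb E\big[G(X,X')(1+\langle\nu-X,\nu'-X'\rangle)\big].\end{aligned}$$
Each is a sum of $D+1$ expectations of products over items. Multinomial probabilities also factor over items, so dynamic programming on the running total counts computes these expectations exactly.

The algorithm therefore uses $\operatorname{poly}(N,n,D,\ell)$ arithmetic operations, eigendecompositions and second-order cone programs, each of polynomial size. We treat these numerical primitives as exact. The polynomial has high degree, and we do not retain the three-pass running time of [1].

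### 3.1 Convergence Bound

Define
$$Q_c(p,\theta)=\frac{p^2}{p+e^{-c\theta}},\qquad\theta_k=n\Delta_k^2,\qquad t_k=\min(1,\theta_k),\qquad N_k=N\,Q_{c_0}(\pi_k,\theta_k).$$
The quantity $N_k$ is an effective number of users of state $k$. It grows from about $N\pi_k^2$ to $N\pi_k$ as the histories lengthen.

**Theorem 1.** *There are absolute constants $c_0,c_1,C_0,C>0$ with the following property. Call state $k$ resolvable if*
$$N_kt_k^3\ge C_0\ell\qquad\text{and}\qquad N\pi_k\ge C_0\Lambda^4.\tag{5}$$
*For every model of Section 2.1, the following hold with probability at least $1-\delta$.*

*(a) For each resolvable $k$, exactly one pair output by Algorithm 1 has $\|\hat\mu-\mu_k\|\le c_1\sqrt{t_k/n}$. This pair satisfies*
$$\|\hat\mu-\mu_k\|\le C\sqrt{\frac{\ell}{nN_kt_k^2}},\qquad|\hat\pi-\pi_k|\le C\pi_k\sqrt{\frac{\ell}{N_kt_k^3}}.$$

*(b) If every state is resolvable, the output consists of exactly these $K$ pairs.*

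In part (a), the other states may be arbitrarily rare, linearly dependent or unidentifiable. In that case the output can contain further pairs, about which we claim nothing else.

The bound has three regimes. Constants and logarithmic factors are omitted from the last two columns.

| History length | $\lVert\hat\mu-\mu_k\rVert^2$ | Users needed |
|---|---|---|
| $\theta_k\le1$ | $1/(N\pi_k^2n^3\Delta_k^4)$ | $1/(\pi_k^2n^3\Delta_k^6)$ |
| $1\le\theta_k\le c_0^{-1}\log(1/\pi_k)$ | $e^{-c_0n\Delta_k^2}/(N\pi_k^2n)$ | $e^{-c_0n\Delta_k^2}/\pi_k^2$ |
| larger $\theta_k$ | $1/(N\pi_kn)$ | $1/\pi_k$ |

### 3.2 Lower Bound

**Theorem 2.** *Let $n\ge3$, $0<p\le1/2$ and $0<\Delta\le1/4$. Put $\theta=n\Delta^2$, $t=\min(1,\theta)$ and $N_*=NQ_{10}(p,\theta)$. Consider the models with $K=D=2$, $\pi_1\in[p/3,p]$ and $\Delta_1\in[\Delta,2\Delta]$. For every estimator, each of the following events has probability greater than $\delta$ under some such model:*
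$$\|\hat\mu_1-\mu_1\|\ge c\min\Bigg(\Delta,\sqrt{\frac{\log(1/\delta)}{nN_*t^2}}\Bigg),\qquad|\hat\pi_1-\pi_1|\ge cp\min\Bigg(1,\sqrt{\frac{\log(1/\delta)}{N_*t^3}}\Bigg).$$

In the first and third regimes, both rates of Theorem 1 are therefore optimal up to constants and the $\log K$ in $\ell$. In the middle regime, the constants in the exponent also differ. This gap amounts to a constant factor in the history length. With the same provisos, the first condition in (5) is necessary for estimating $\pi_k$ with small relative error.

Suppose that the lengths $n_u$ vary, independently of the states. For any cut-off $n$, Theorem 1 applies to the first $n$ items of the users with $n_u\ge n$. The first bound of Theorem 2 holds with $nN_*t^2$ replaced by $\sum_uI(n_u)$, where $I(n)=nt^2Q_{10}(p,\theta)$. Since $I$ is increasing, sorting the lengths gives
$$\sum_uI(n_u)\le(1+\log N)\max_n\big(\#\{u:n_u\ge n\}\,I(n)\big).$$
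So the best cut-off loses at most a further factor $\sqrt{1+\log N}$, provided that the state is resolvable at that cut-off.

## 4 Comparison with the Method of Moments

We first express Theorem 1 in the parameters of [1].

**Corollary 1.** *Suppose that $\sigma=\sigma_K(M_2)>0$ and $N\ge C\big(\Lambda^4/\pi_{\min}+\ell\pi_{\max}/(n\sigma)^3\big)$. With probability at least $1-\delta$, Algorithm 1 outputs exactly $K$ pairs, and after relabelling,*
$$\|\hat\mu_k-\mu_k\|\le C\sqrt{\frac\ell N}\left(\frac1{\sqrt{n\pi_k}}+\frac1{n^{3/2}\sigma}\right),\qquad|\hat\pi_k-\pi_k|\le C\sqrt{\frac\ell N}\left(\sqrt{\pi_k}+\Big(\frac{\pi_k}{n\sigma}\Big)^{3/2}\right).$$

Since $\sigma\le\pi_{\min}$, we obtain the following comparison for bounded $n$, with logarithms omitted.

| | Users needed | $\sqrt N\,\lVert\hat\mu_k-\mu_k\rVert$ | $\sqrt N\,\lvert\hat\pi_k-\pi_k\rvert$ |
|---|---|---|---|
| Theorem 1 of [1] | $K^2\sigma^{-5}$ | $\sqrt{\sigma_1}\,\sigma^{-5/2}$ | $\sigma^{-5/2}$ |
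| Corollary 1 | $\pi_{\max}\sigma^{-3}$ | $\sigma^{-1}$ | $(\pi_k/\sigma)^{3/2}$ |

The models in Theorem 2 have $\sigma\asymp p\Delta^2$, so none of our three exponents of $\sigma$ can be improved.

The bounds printed in [1] also contain factors of about $n^{-2}$ and $n^{-3}$. They arise from applying a tail bound for vectors of norm at most one to unnormalized count vectors. For this reason we compare at bounded $n$.

For longer histories, the gain cannot be reproduced by a better decomposition or a sharper analysis of the usual moments.

**Proposition 1.** *For $n,p,\Delta$ as in Theorem 2, there is a model with $K=D=2$, $\pi_1=p$ and $\Delta_1=\Delta$ with the following property. Estimate the moments of order at most three by averaging over users and over tuples of distinct positions. Take any function of these estimates that returns the true parameters whenever it is given the exact moments of a full-rank two-state model. Then $\sqrt N(\hat\mu_1-\mu_1)$ is asymptotically normal, with covariance of trace at least $1/(4np^2\theta)$.*

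At $\theta=c_0^{-1}\log(1/p)$, Theorem 1 gives squared error $O(\ell/(Nnp))$. At fixed confidence, every such moment estimator is worse by a factor of order at least $1/(p\log(1/p))$.

## 5 Conclusion

The accuracy with which a user type can be learned is controlled by its own frequency, its separation from nearby types, and the history length. The value of a history is first cubic, then exponential, and finally linear in its length. One polynomial-time estimator attains all three regimes without knowing which applies. The exact constant in the middle regime remains open, as does attaining these rates in a few passes over the data. Our guarantees concern Euclidean error, and they do not exploit additional structure such as nearly uniform item distributions.

# Appendix

Theorem 1 is vacuous if no state is resolvable. In Appendices A–D we may therefore assume that $N\ge C_0\Lambda^4$. The constant $C_0$ is chosen last. In particular, $N$ is as large as we need and $1/N\le\tau\le1$.

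## A Vector Norms

Let $\xi$ be the difference between a block vector and the $\nu$ of its user. If the block is nonempty, then $\mathbb E\|\xi\|^2\le1$, and changing one item changes $\|\xi\|$ by at most $\sqrt{2/b}$. McDiarmid's inequality gives
$$\mathbb E\|\xi\|^2\le1,\qquad P[\|\xi\|>1+r]\le e^{-r^2},\qquad\mathbb Ee^{\|\xi\|^2/4}\le4.\tag{6}$$
These bounds also hold for $X_i=0$ when $n<7$, since then $\|\nu\|\le1$.

Put $\Sigma_j=\mathbb E_{\mu_j}\Phi_1\Phi_1^\top$. Then $\operatorname{tr}\Sigma_j=1+\mathbb E\|Y_1-X_1\|^2\le3$.

**Lemma 1.** *The map $\Gamma_s$ exists, has norm at most $2$, and has first coordinate $\langle\lambda_s,\cdot\rangle$. For probability vectors $\mu,\mu'$ the following hold.*

*(a) $e^{-1-\|\nu-s\|^2}\le\gamma_s(\mu)\le\min(1,4e^{-\|\nu-s\|^2/8})$ and $1/e\le\|\psi(\mu)\|\le\sqrt3$.*

*(b) $\|\psi(\mu)-\psi(\mu')\|\le C\|\nu-\nu'\|$.*

*(c) If $\|\kappa\psi(\mu)-\psi(\mu')\|\le\rho\le1/(2e)$, then $\|\nu-\nu'\|+|\kappa-1|\le C\rho$.*

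*(d) $\|\Sigma_i^{1/2}\Sigma_j^{1/2}\|\le Ce^{-\|\nu_i-\nu_j\|^2/48}$.*

*Proof.* The functions $f_i(x)=(x-s)_iG(s,x)$ are orthonormal in the Hilbert space of $G$, as one sees by expanding $G$ around $s$. So the maps
$$f\otimes v\mapsto f(s)v,\qquad f\otimes(v_0,v')\mapsto v_0\big(0,(\langle f,f_i\rangle)_{i\le D}\big)$$
both have norm one. Their sum is $\Gamma_s$.

(a) The lower bound on $\gamma_s$ follows from Jensen's inequality. The upper bound follows from (6) and
$$G(s,X)\le e^{-\|X-s\|^2/4}\le e^{-\|\nu-s\|^2/8+\|\xi\|^2/4}.$$
Finally, $\gamma_\nu(\mu)\le\|\psi(\mu)\|\le(\mathbb E\|\Phi_1\|^2)^{1/2}$.

(b) We have $\psi(\mu)=\mathbb E_\mu[\Psi(X)\otimes(1,\nu-X)]$. The claim is immediate if $n<7$. By (a), we may also assume $\|\nu-\nu'\|\le1$.

Replacing $\nu'$ by $\nu$ in the second factor of $\psi(\mu')$ costs at most $\|\nu-\nu'\|$. Now change the law of the $b$ items of $X$ one at a time. Let $v=\mu-\mu'$, let $X^-$ be the contribution of the other $b-1$ items, and put $\Psi_i=\Psi(X^-+e_i/\sqrt b)$. One step changes the mean by the expectation of
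$$\Big(\sum_iv_i\Psi_i\Big)\otimes(1,\nu-X^-)-b^{-1/2}\sum_iv_i\Psi_i\otimes(0,e_i).$$
The second term has norm $\|v\|/\sqrt b$. The unit vectors $\Psi_i$ have pairwise inner products $e^{-1/b}$, and $\sum_iv_i=0$. Hence
$$\Big\|\sum_iv_i\Psi_i\Big\|^2=(1-e^{-1/b})\|v\|^2\le\|v\|^2/b.$$
Also $\mathbb E\|\nu-X^-\|\le\|\nu-\mathbb EX^-\|+1\le3$. Summing the $b$ steps gives $C\sqrt b\,\|v\|$.

(c) Apply $\Gamma_{\nu'}$ and use (2). The first coordinate gives $\kappa\gamma_{\nu'}(\mu)\ge1/(2e)$. The other coordinates give $\kappa\gamma_{\nu'}(\mu)\|\nu-\nu'\|\le2\rho$. Then $|\kappa-1|\,\|\psi(\mu)\|\le\rho+\|\psi(\mu)-\psi(\mu')\|\le C\rho$ by (b).

(d) For independent users of states $i$ and $j$,
$$\|\Sigma_i^{1/2}\Sigma_j^{1/2}\|_F^2=\mathbb E\langle\Phi,\Phi'\rangle^2\le\mathbb E\big[e^{-\|X-X'\|^2/8}\|\Phi\|^2\|\Phi'\|^2\big].$$
Now use $\|X-X'\|^2\ge\|\nu_i-\nu_j\|^2/3-\|\xi\|^2-\|\xi'\|^2$, the Cauchy–Schwarz inequality and (6). ∎

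**Lemma 2.** *Let $k$ be resolvable and put $R_k=21/\sqrt{t_k}$. Then $R_k\le21N^{1/6}$, and there is a vector $F_k$ with*
$$\|F_k\|\le R_k,\qquad\langle F_k,\psi_k\rangle=1,\qquad|\langle F_k,\psi_j\rangle|\le N^{-10}\quad(j\ne k).$$

*Proof.* The first claim follows from (5) and $N_k\le N$.

If $k$ has neighbours, let $\bar\nu$ be the point nearest to $\nu_k$ in the affine hull of their vectors $\nu_j$, and put $v=(\nu_k-\bar\nu)/\|\nu_k-\bar\nu\|^2$. Otherwise put $v=0$. Then $\|v\|^2\le13/\theta_k$, and $1+\langle v,\nu_j-\nu_k\rangle=0$ for every neighbour $j$.

Set $F_k=\Gamma_{\nu_k}^*(1,v)/\gamma_{\nu_k}(\mu_k)$. Its norm is at most $2e\sqrt{1+13/\theta_k}\le R_k$. By (2),
$$\langle F_k,\psi_j\rangle=\frac{\gamma_{\nu_k}(\mu_j)}{\gamma_{\nu_k}(\mu_k)}\big(1+\langle v,\nu_j-\nu_k\rangle\big).$$
This equals $1$ for $j=k$ and $0$ for neighbours. Every other state has $\|\nu_j-\nu_k\|^2\ge100\log N$. For such a state, Lemma 1(a) bounds the absolute value by $CR_ke^{-\|\nu_j-\nu_k\|^2/9}\le N^{-10}$. ∎

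## B Tensor Perturbation

**Lemma 3 (Search).** *For each constant $B\ge1$ there are constants $c_B,C_B>0$ and a randomized polynomial-time procedure with the following property. Its input is a symmetric tensor $S$, a symmetric matrix $H$ and a unit vector $\lambda$ in dimension at most $N+1$, together with a number $R$. It returns a list of vectors $y$ with $\langle\lambda,y\rangle=1$.*

*Suppose that $H\succeq R^{-2}I$, and that some vectors $z,g$ and some $\rho\in[1/N,c_B/R]$ satisfy*
$$\begin{gathered}\langle\lambda,z\rangle=1,\qquad\|z\|\le B,\qquad\|g\|\le BR,\qquad\langle g,z\rangle\ge1/B,\\ z^\top H^{-1}z\le B,\qquad g^\top Hg\le B,\qquad\|S(g)-zz^\top\|_F\le B\rho/R.\end{gathered}$$
*Then, with probability at least $1-\delta/(4K)$, some returned $y$ has $\|y-z\|\le C_B\rho$.*

*Proof.* Constants in this proof may depend on $B$. The procedure abandons any branch in which a step is undefined. Write $E=S(g)-zz^\top$.

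*Step 1: a change of norm.* Put
$$W=H^{-1/2},\qquad S_i=WS(We_i)W,\qquad V=\sum_iS_i^2,\qquad J=(I+V)^{-1/2},\qquad U=JW.$$
Write $|x|=\|Ux\|$, and note that $\|U\|\le\|W\|\le R$.

Let $u=W^{-1}g$, so that $\|u\|^2\le B$. By symmetry of $S$,
$$u^\top Vu=\|WS(g)W\|_F^2\le(B+B\rho R)^2.$$
Hence $\|U^{-\top}g\|^2=\|u\|^2+u^\top Vu\le C$. It follows that
$$|\langle g,x\rangle|\le C|x|\quad\text{for all }x,\qquad c\le|z|\le\sqrt B.\tag{7}$$

*Step 2: a starting point.* Let $r>0$ be a small constant, fixed in Step 3. For a standard Gaussian vector $x$, form
$$Z(x)=US(Wx)U^\top=\sum_ix_iJS_iJ.$$
We have $\sum_i(JS_iJ)^2\preceq JVJ\preceq I$. The bound for matrix Gaussian series [15, Theorem 4.1.1] therefore gives $\mathbb E\|Z(x)\|\le\sqrt{2\log(2N+2)}$.

Write $x=x_0u/\|u\|+x'$ with $x'\perp u$. By Jensen's inequality, the same bound holds for $\mathbb E\|Z(x')\|$. So $\|Z(x')\|\le C\sqrt{\log N}$ with probability at least $1/2$. Independently, for any constant $C'$, we have $x_0\ge C'\sqrt{\log N}$ with probability at least $N^{-O(1)}$. When both events occur,
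$$\Big\|\frac{\|u\|}{x_0}Z(x)-(Uz)(Uz)^\top\Big\|\le B\rho R+C/C'.$$

Take $C'$ large and $c_B$ small in terms of $r$. By (7) and the Davis–Kahan theorem, the leading unit eigenvector of $Z(x)$ is then within $r/(2\sqrt B)$ of $\pm Uz/|z|$. Multiply it by every point of a grid of mesh $r/2$ in $[-\sqrt B,\sqrt B]$, and apply $U^{-1}$. One of the resulting vectors $z_0$ satisfies $|z_0-z|\le r$. Repeating $N^{O(1)}\ell$ times produces such a $z_0$ with the required probability.

*Step 3: refinement.* For each $z_0$, consider the convex set
$$\mathcal Z=\{y:\langle\lambda,y\rangle=1,\ \|y\|\le B,\ |y-z_0|\le r\}.$$
For a good $z_0$ it contains $z$. Start from any $y\in\mathcal Z$. Choose $y'\in\mathcal Z$ and $g'$ with $\|g'\|\le BR$ to minimize $\|\Omega U^\top\|_F$, where
$$\Omega=S(g')-y'y^\top-yy'^\top+yy^\top.$$
Replace $y$ by $y'$ and repeat.

The feasible choice $(g',y')=(g,z)$ gives $\Omega=E+(z-y)(z-y)^\top$. So the minimum is at most $B\rho+2r\|y-z\|$. Since $\|U^{-\top}g\|\le C$, the minimizer satisfies
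$$\|\Omega g\|\le C\rho+Cr\|y-z\|.$$
Symmetry gives $S(g')g=S(g)g'$, and hence
$$\Omega g=\langle z,g'\rangle z+Eg'-\langle y,g\rangle y'-\langle y'-y,g\rangle y.$$
Apply $\Pi=I-z\lambda^\top$. This map has norm at most $1+B$, annihilates $z$, and sends each $y\in\mathcal Z$ to $y-z$. We obtain
$$\langle y,g\rangle(y'-z)=\Pi(Eg'-\Omega g)-\langle y'-y,g\rangle(y-z).$$

By (7), $\langle y,g\rangle\ge1/B-Cr$ and $|\langle y'-y,g\rangle|\le Cr$. Also $\|Eg'\|\le B^2\rho$. None of these constants depends on $r$. For small $r$ we conclude that
$$\|y'-z\|\le\tfrac12\|y-z\|+C\rho.$$
As $\rho\ge1/N$, it suffices to return the iterate after $O(\log N)$ steps. ∎

In the next two lemmas, constants may depend on $A$, and $\eta$ is sufficiently small in terms of $A$. Call $(\phi,m,L)$ a *certificate* if
$$\epsilon L^3\le\eta,\qquad\|\phi\|\le L,\qquad|\langle\phi,m\rangle-1|\le2A\epsilon L^3,\qquad\|\hat T(\phi)-mm^\top\|_F\le3\epsilon L.$$
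Every passing triple gives a certificate, because $\|d\|^2\le A^2\eta\,\epsilon L\le\epsilon L$.

**Lemma 4.** *Being linked is an equivalence relation on certificates. For two certificates $(\phi,m,L)$ and $(\phi',m',L')$, put $\zeta=\epsilon\max(L,L')^3$.*

*(a) If they are linked, then $\|m-\kappa m'\|\le7\epsilon LL'$ for some $\kappa$ with $|\kappa-1|\le C\zeta$.*

*(b) If they are not linked, then $|\langle\phi,m'\rangle|\le C\zeta$ and $|\langle\phi',m\rangle|\le C\epsilon L^2L'$.*

*Proof.* Put $\alpha=\langle\phi,m'\rangle$ and $\beta=\langle\phi',m\rangle$. The identity $\hat T(\phi)\phi'=\hat T(\phi')\phi$ gives
$$\|\beta m-\alpha m'\|\le6\epsilon LL'.$$
Taking inner products with $\phi$ and $\phi'$,
$$|\beta\langle\phi,m\rangle-\alpha^2|\le6\epsilon L^2L',\qquad|\alpha\langle\phi',m'\rangle-\beta^2|\le6\epsilon LL'^2.\tag{8}$$
These inequalities imply $|\alpha|,|\beta|\le2$, and then $|\beta-\alpha^2|+|\alpha-\beta^2|\le C\zeta$. So $|\alpha(1-\alpha)(1+\alpha+\alpha^2)|\le C\zeta$. It follows that $\alpha$ and $\beta$ are either both within $C\zeta$ of $1$ or both within $C\zeta$ of $0$.

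The first case gives (a) with $\kappa=\alpha/\beta$. In the second case, (8) gives
$$|\beta|\le2\alpha^2+12\epsilon L^2L',\qquad|\alpha|\le2\beta^2+12\epsilon LL'^2.$$
Substituting and using $\epsilon L'^3\le1$, we get $|\beta|\le16\beta^4+C\epsilon L^2L'$. Since $\beta$ is small, this proves (b).

Reflexivity and symmetry are now clear. If a third certificate $(\phi'',m'',L'')$ is linked to the second, and the second to the first, then (a) gives
$$\langle\phi'',m\rangle=\kappa\langle\phi'',m'\rangle+O(\eta)=1+O(\eta).$$
This proves transitivity. ∎

**Lemma 5.** *Let $L_*=(\eta/\epsilon)^{1/3}$ and $T=\sum_jm_j^{\otimes3}$. Suppose that $\|(\hat T-T)(\phi)\|_F\le\epsilon\|\phi\|$ for all $\phi$. Suppose also that there are vectors $\tilde\phi_i$ with $\|\tilde\phi_i\|\le2L_*$ and $\langle\tilde\phi_i,m_j\rangle=\mathbf 1_{i=j}$. Then every certificate $(\phi,m,L)$ has $\langle\phi,m_j\rangle\ge1/2$ for some $j$.*

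*Proof.* Put $\alpha_j=\langle\phi,m_j\rangle$, ordered so that $\alpha_1\ge\alpha_2\ge\cdots$. The matrix $T(\phi)=\sum_j\alpha_jm_jm_j^\top$ is within $4\epsilon L_*$ of $mm^\top$ in Frobenius norm. Therefore
$$\sum_j\alpha_j^3\ge\langle\phi,m\rangle^2-4\eta\ge0.9.$$

Let $r\ge2$ with $\alpha_r>0$, and let $Z$ be the compression of $T(\phi)$ to the span of $\tilde\phi_1,\dots,\tilde\phi_r$. Since $\tilde\phi_i^\top Z\tilde\phi_j=\alpha_i\mathbf 1_{i=j}$, the matrix $Z$ is positive definite and $Z^{-1}=\sum_{i\le r}\tilde\phi_i\tilde\phi_i^\top/\alpha_i$.

By the Eckart–Young theorem, the squares of the $r-1$ smallest eigenvalues of $Z$ sum to at most $(4\epsilon L_*)^2$. Two applications of the Cauchy–Schwarz inequality give
$$\frac{(r-1)^{3/2}}{4\epsilon L_*}\le\operatorname{tr}Z^{-1}\le\frac{4rL_*^2}{\alpha_r}.$$
Thus $\alpha_r\le32\eta/\sqrt{r-1}$. This also holds when $\alpha_r\le0$. Hence $\sum_{r\ge2}\alpha_r^3\le C\eta^3$, and $\alpha_1^3\ge0.8$. ∎

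## C Tail Inequality

Put $q_j=\sum_i\pi_ie^{-\|\nu_i-\nu_j\|^2/48}$, and note that $q_j\ge\pi_j$. The inequality $\|s-X\|^2\le2\|x-X\|^2+2\|x-s\|^2$ gives $G(s,x)^2\hat q_a(x)\le\hat q_{a/2}(s)$. Therefore
$$\omega_s\le\omega\le\tau^{-1/2}\le\sqrt N.\tag{9}$$

**Lemma 6.** *With probability at least $1-\delta/4$ over $\mathcal U_0$, the following hold.*

*(a) For all $j$, $\pi_j\mathbb E_{\mu_j}\omega(X_0)^2\le C\pi_j/q_j+\beta_j$, where $\beta_j\ge0$ and $\sum_j\beta_j\le1$.*

*(b) For every resolvable $k$ and every $s$ with $\|s-\nu_k\|\le1$, we have $\pi_k\mathbb E_{\mu_k}\omega_s(X_0)\ge c\sqrt{N_k/N}$.*

*(c) For every resolvable $k$, some $u\in\mathcal U_0$ has $\|X_{u0}-\nu_k\|\le2$.*

*Proof.* (a) Let $\mathcal B=\{x:\hat q_a(x)<\frac12\mathbb E\hat q_a(x)\}$. A point with $\mathbb E\hat q_a(x)\le2\tau$ is never in $\mathcal B$. By Chernoff's bound, any other fixed point is in $\mathcal B$ with probability at most $e^{-cN\tau}=e^{-c\Lambda^4}$. By Fubini's theorem and Markov's inequality, the law of $X_0$ gives $\mathcal B$ mass at most $1/N$, except with probability $Ne^{-c\Lambda^4}$. On this event, the numbers $\beta_j=\pi_jP_{\mu_j}[X_0\in\mathcal B]/\tau$ sum to at most one.

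For a user of state $i$,
$$\|x-X\|^2\le3\big(\|x-\nu_j\|^2+\|\nu_j-\nu_i\|^2+\|\xi\|^2\big).$$
Since $3a\le1/48$, this gives $\mathbb E\hat q_a(x)\ge cq_je^{-3a\|x-\nu_j\|^2}$. So outside $\mathcal B$ we have $\omega(x)^2\le Ce^{3a\|x-\nu_j\|^2}/q_j$. Now integrate, using (6).

(b) Take $c_0=a/104$. By (1), every $j\ne k$ has $\|\nu_j-\nu_k\|^2\ge\theta_k/13$. Then (6) gives
$$\mathbb E\hat q_{a/4}(\nu_k)\le\tau+\pi_k+C\sum_{j\ne k}\pi_je^{-a\|\nu_j-\nu_k\|^2/8}\le C(\pi_k+e^{-c_0\theta_k}),$$
where we used $\tau\le\pi_k$. By Chernoff's bound, $\hat q_{a/4}(\nu_k)$ is at most twice its mean, except with probability $e^{-c\Lambda^4}$.

For $\|s-\nu_k\|\le1$, we have $\hat q_{a/2}(s)\le e^{a/2}\hat q_{a/4}(\nu_k)$ and $\gamma_s(\mu_k)\ge e^{-2}$. Hence
$$\pi_k\mathbb E_{\mu_k}\omega_s(X_0)=\frac{\pi_k\gamma_s(\mu_k)}{\hat q_{a/2}(s)^{1/2}}\ge\frac{c\pi_k}{\sqrt{\pi_k+e^{-c_0\theta_k}}}=c\sqrt{N_k/N}.$$

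(c) By (6), each user qualifies with probability at least $\pi_k/2$. So the failure probability is at most $e^{-cN\pi_k}\le e^{-c\Lambda^4}$.

The total failure probability is at most $(N+2K)e^{-c\Lambda^4}\le\delta/4$. ∎

We use the following consequence of the matrix Bernstein inequality with intrinsic dimension [15, Theorem 7.3.1]. Let $Z_u$ be independent centred matrices with $\|Z_u\|\le L$. Suppose that $\sum\mathbb EZ_uZ_u^\top$ and $\sum\mathbb EZ_u^\top Z_u$ both have norm at most $v$ and trace at most $rv$, where $r\ge1$. Then, with probability at least $1-\delta'$,
$$\Big\|\sum_uZ_u\Big\|\le C\Big(\sqrt{v\log(2r/\delta')}+L\log(2r/\delta')\Big).\tag{10}$$
Our features take finitely many values, so this finite-dimensional statement applies.

**Lemma 7.** *Condition on the event of Lemma 6, and fix a weight $0\le\omega'\le\omega$. With probability at least $1-\delta/(8K)$ over a fresh group of users,*
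$$\|\hat M-M\|\le\epsilon/2,\qquad\|(\hat T-T)(\phi)\|_F\le\epsilon\|\phi\|/2\quad\text{for all }\phi.$$

*Proof.* Put $p_j=\pi_j/q_j\le1$. The operator $\sum_jp_j\Sigma_j$ has the same norm as the block Gram matrix with blocks $\sqrt{p_ip_j}\,\Sigma_i^{1/2}\Sigma_j^{1/2}$. By Lemma 1(d), this norm is at most $C$ times that of the scalar matrix
$$\big(\sqrt{p_ip_j}\,e^{-\|\nu_i-\nu_j\|^2/48}\big)_{ij}.$$
This matrix is symmetric and nonnegative, and it fixes the positive vector $(\sqrt{\pi_jq_j})_j$. Its norm is therefore one.

The same argument applies to $\Sigma_j\otimes\Sigma_j$, for which the block norms are squared. Thus
$$\Big\|\sum_jp_j\Sigma_j\Big\|+\Big\|\sum_jp_j\Sigma_j\otimes\Sigma_j\Big\|\le C.\tag{11}$$

Consider the flattening $Z=\omega'(X_0)(\Phi_2\otimes\Phi_3)\Phi_1^\top$, and put $p'_j=\pi_j\mathbb E_{\mu_j}\omega'(X_0)^2$. Conditional independence gives
$$\mathbb EZ^\top Z=\sum_jp'_j(\operatorname{tr}\Sigma_j)^2\,\Sigma_j,\qquad\mathbb EZZ^\top=\sum_jp'_j(\operatorname{tr}\Sigma_j)\,\Sigma_j\otimes\Sigma_j.$$
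By (11) and Lemma 6(a), both have norm at most $C$ and trace at most $CK$.

Replace $Z$ by zero if some $\|\Phi_i\|$ exceeds $C\sqrt\Lambda$. By (6), this happens with probability at most $e^{-4\Lambda}$ for each user. The truncation does not increase either second moment. By (9) and the Cauchy–Schwarz inequality, it changes the mean by at most $C\sqrt Ne^{-2\Lambda}$. The truncated matrix has norm at most $C\Lambda^{3/2}\tau^{-1/2}=C\sqrt{N/\Lambda}$.

Apply (10) with $\delta'=\delta/(100K)$. It bounds the deviation of the truncated average by
$$C\sqrt{\ell/N}+C\ell/\sqrt{N\Lambda}\le C\sqrt{\ell/N}.$$
Take a union bound over the six orderings in the symmetrization and over the event that some user is truncated. The argument for $\hat M$ is the same, with $Z=\omega'(X_0)\Phi_2\Phi_1^\top$. Choosing $C_1$ large finishes the proof. ∎

## D Bounds on the Parameters

Let $k$ be resolvable. Use either the weight $\omega$ or a weight $\omega_s$ with $\|s-\nu_k\|\le1$, and suppose that the conclusions of Lemmas 6 and 7 hold. By (9) and Lemma 6(b),
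$$w_k\ge c\sqrt{N_k/N},\qquad\sum_jw_j\le\sqrt N.$$
Combining (3) with Lemmas 2 and 7, we get
$$\begin{gathered}\|\hat T(F_k)-w_k\psi_k\psi_k^\top\|_F\le\epsilon R_k,\\ F_k^\top\hat MF_k\le w_k+\epsilon R_k^2,\qquad\hat M\succeq w_k\psi_k\psi_k^\top-\epsilon I.\end{gathered}\tag{12}$$

Define
$$\phi_k=\frac{F_k}{w_k^{1/3}},\qquad m_k=w_k^{1/3}\psi_k,\qquad L_k=\frac{R_k}{w_k^{1/3}},\qquad\rho_k=\frac{\epsilon R_k^2}{w_k},\qquad\zeta_k=\epsilon L_k^3=\rho_kR_k.$$
Then
$$\frac1N\le\rho_k\le C\sqrt{\frac\ell{N_kt_k^2}},\qquad\zeta_k\le C\sqrt{\frac\ell{N_kt_k^3}}\le\frac C{\sqrt{C_0}}.\tag{13}$$
So $\zeta_k$ can be made smaller than any required constant. In particular, $8\zeta_k\le\eta$, and $(\phi_k,m_k,L_k)$ is a certificate. We say that a passing triple is *linked to $k$* if it is linked to this certificate. The numbers $w_k,R_k,L_k$ all lie in $[2/N,N/2]$, so the grid $\mathcal G$ covers them.

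**Lemma 8.** *In this setting the following hold, with constants that may depend on $A$.*

*(a) If $\|\psi(\mu)-\psi_k\|\le(A-2)\rho_k$, then $(\mu,w,L)$ passes for some $w,L\in\mathcal G$ with $L\le2L_k$.*

*(b) A passing triple that is not linked to $k$ has $\|\psi(\mu)-\psi_k\|\ge1/(4R_k)$.*

*(c) A passing triple that is linked to $k$ and has $L\le2L_k$ satisfies $\|\nu-\nu_k\|\le C\rho_k$ and $|w/w_k-1|\le C\zeta_k$.*

*Proof.* (a) Choose $|w/w_k-1|\le1/N$ and $L\in[L_k,2L_k]$. Then
$$\|m_0-m_k\|\le Aw_k^{1/3}\rho_k=A\epsilon L_k^2.$$
By (12), the vectors $\phi=\phi_k$ and $d=m_k-m_0$ satisfy (4).

(b) Lemma 4(b) and the bound on $d$ give $|\langle\phi_k,m_0\rangle|\le C\epsilon L^2L_k$ and $|\langle\phi,m_k\rangle|\le C\eta$. Put
$$\chi=\phi_k-\frac{\langle\phi_k,m_0\rangle}{\langle\phi,m_0\rangle}\,\phi.$$
Then $\chi\perp\psi(\mu)$, $\|\chi\|\le(1+C\eta)L_k\le2L_k$, and $\langle\chi,m_k\rangle\ge1/2$. Therefore
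$$\tfrac12\le w_k^{1/3}\langle\chi,\psi_k-\psi(\mu)\rangle\le2R_k\|\psi_k-\psi(\mu)\|.$$

(c) Lemma 4(a) and the bound on $d$ give $\|m_0-\kappa m_k\|\le C\epsilon L_k^2$, with $|\kappa-1|\le C\zeta_k$. Hence
$$\big\|\kappa^{-1}(w/w_k)^{1/3}\psi(\mu)-\psi_k\big\|\le C\rho_k.$$
Apply Lemma 1(c) and use $\rho_k\le\zeta_k$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 6 and 7 for the weight $\omega$, and fix a resolvable $k$.

*A good candidate is found.* By Lemma 6(c), step 2 tries a point $s$ with $\|s-\nu_k\|\le2$, together with $\bar w\in[w_k/2,w_k]$ and $R\in[R_k,2R_k]$. Put $\gamma=\gamma_s(\mu_k)\in[e^{-5},1]$. Let $P$ be the projection onto the space used by the search.

The tensor $\hat T$ is supported on this space. Multiplying the matrix in the first inequality of (12) by $I-P$ therefore gives $\|(I-P)\psi_k\|\le3\rho_k/R_k$. Set
$$z=\frac{P\psi_k}\gamma,\qquad g=\frac{\bar w}{w_k\gamma^2}PF_k.$$
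Then $\langle\lambda_s,z\rangle=1$, $\|z\|\le C$, $\|g\|\le CR$ and $\langle g,z\rangle\ge(1-3\rho_k)/2\ge1/4$. Since $\epsilon/\bar w\le R^{-2}$, (12) also gives
$$\|S(g)-zz^\top\|_F\le C\rho_k/R,\qquad g^\top Hg\le C,\qquad H\succeq\gamma^2zz^\top+R^{-2}I.$$
The last inequality implies $z^\top H^{-1}z\le\gamma^{-2}$.

So Lemma 3 applies with an absolute constant $B$ and $\rho=\rho_k$. It returns a vector $y$ with $\|y-\psi_k/\gamma\|\le C\rho_k$. By (2), and because projection onto the simplex cannot increase the distance to $\mu_k$, the resulting candidate has $\|\nu-\nu_k\|\le C\rho_k$. By Lemma 1(b), $\|\psi(\mu)-\psi_k\|\le(A_1-2)\rho_k$ for a suitable absolute constant $A_1$.

*The kept candidate is accurate and unique.* By Lemma 8(a), the good candidate passes with some $L\le2L_k$. Since $A_1\zeta_k<1/4$, Lemma 8(b) shows that it is linked to $k$.

By Lemma 4, the triples linked to $k$ form one class. The triple kept from this class has $L\le2L_k$, so Lemma 8(c) gives
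$$\|\hat\mu-\mu_k\|\le C\rho_k/\sqrt b.$$
With (13), this is the first bound of the theorem.

By Lemmas 8(b) and 1(b), every other kept candidate is farther than $c_1\sqrt{t_k/n}$ from $\mu_k$, for an absolute $c_1>0$. The accurate candidate is within $C\zeta_k\sqrt{t_k/n}$, which is below this radius when $C_0$ is large.

*The frequency is accurate.* Condition on steps 1–4, so that $s=\sqrt b\,\hat\mu$ is fixed and $\|s-\nu_k\|\le1$. Apply Lemma 7 to $\omega_s$ and $\mathcal U_2$, and mark the quantities for this weight with primes.

By (9), $w_k'\le w_k$, and hence $\rho_k\le\rho_k'$. Therefore $\|\psi(\hat\mu)-\psi_k\|\le(A_2-2)\rho_k'$ for a constant $A_2$ determined by $A_1$. By Lemma 8(a) and (b), the triple selected in step 5 exists, has $L\le2L_k'$, and is linked to $k$. Lemma 8(c) gives $|w/w_k'-1|\le C\zeta_k'$.

Now $w_k'=\pi_k\gamma_s(\mu_k)\hat q_{a/2}(s)^{-1/2}$. By Lemma 1(a) and (b),
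$$\frac{\hat\pi}{\pi_k}=\frac w{w_k'}\cdot\frac{\gamma_s(\mu_k)}{\gamma_s(\hat\mu)}=1+O(\zeta_k').$$
With (13), this proves part (a).

*There are no extra pairs.* Suppose that all states are resolvable, so that $K\le N$. Let $\Xi_{ij}=\langle F_i,\psi_j\rangle$. By Lemma 2, the absolute row sums of $\Xi-I$ are at most $N^{-9}$. The vectors $\tilde F_i=\sum_j(\Xi^{-1})_{ij}F_j$ therefore satisfy
$$\langle\tilde F_i,\psi_j\rangle=\mathbf 1_{i=j},\qquad\|\tilde F_i\|\le R_i+2N^{-9}\max_jR_j\le2R_i.$$

Lemma 5, with $\tilde\phi_i=\tilde F_i/w_i^{1/3}$, shows that every triple passing in step 4 is linked to a state. Distinct states are not linked to each other, because $\langle\phi_i,m_j\rangle\langle\phi_j,m_i\rangle=\Xi_{ij}\Xi_{ji}<1/4$. So there are exactly $K$ classes, which proves part (b).

We used Lemma 6 once, Lemma 7 at most $K+1$ times, and the guarantee of Lemma 3 at most $K$ times. The total failure probability is less than $\delta$. ∎

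**Proof of Corollary 1.** Let $f$ be a unit vector in the range of $M_2$ that is orthogonal to every $\mu_j$ with $j\ne k$. By (1),
$$\sigma\le f^\top M_2f=\pi_k\langle f,\mu_k\rangle^2\le\pi_k\Delta_k^2.$$
Hence $\theta_k\ge n\sigma/\pi_k$. For $r=2,3$, treating $\theta_k\le1$ and $\theta_k>1$ separately gives
$$\frac N{N_kt_k^r}\le C\Big(\frac1{\pi_k}+\frac1{\pi_k^2\theta_k^r}\Big)\le C\Big(\frac1{\pi_k}+\frac{\pi_k^{r-2}}{(n\sigma)^r}\Big).$$
The case $r=3$ shows that every state is resolvable. Substituting both cases in Theorem 1 gives the error bounds. ∎

## E Lower Bounds

Label the two items $\pm1$. Let $P_x$ be the law of $n$ independent signs with mean $x$, and let $(p,x,y)$ denote the model $pP_x+(1-p)P_y$. Its separation is $|x-y|/\sqrt2$. Its moments are $m_r=px^r+(1-p)y^r$.

The base model is $P=(p,x,0)$ with $x=\sqrt2\Delta$, so that $nx^2=2\theta$.

**Proof of Theorem 2.** The density of a model with respect to $P_0$ has Fourier–Walsh coefficient $m_r$ on every set of $r$ positions. Since $P\ge P_0/2$, Parseval's identity gives, for any other model $P'$,
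$$\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le2\sum_{r=1}^n\binom nr(m_r'-m_r)^2.\tag{14}$$

For $0<\kappa\le1/2$, take
$$p'=\frac p{p+(1-p)(1+\kappa)^2},\qquad x'=x+(1-p)\kappa x,\qquad y'=\frac{p\kappa x}{1+\kappa}.$$
This model belongs to the stated class, and it satisfies
$$\|\mu_1'-\mu_1\|\ge\kappa\Delta/2,\qquad p\kappa/3\le p-p'\le3p\kappa.$$

Both mixing distributions have mean $px$ and variance $p(1-p)x^2$, so their first two moments agree. For $r\ge3$ we have $|m_r'-m_r|\le Cp\kappa(2x)^r$. Then (14) gives
$$\mathrm{KL}(P'\|P)\le Cp^2\kappa^2\sum_{r\ge3}\frac{(8\theta)^r}{r!}\le Cp^2\kappa^2\theta^3e^{8\theta}.$$
Revealing the state can only increase the divergence, so we also have
$$\mathrm{KL}(P'\|P)\le C\big((p-p')^2/p+pn(x'-x)^2+ny'^2\big)\le Cp\kappa^2(1+\theta).$$
Since $Q_{10}(p,\theta)\ge\frac12\min(p,p^2e^{10\theta})$, the two bounds together give
$$\mathrm{KL}(P'\|P)\le C\kappa^2\theta t^2Q_{10}(p,\theta)=C(\kappa\Delta)^2I(n).$$

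Choose $\kappa=c\min\big(1,\sqrt{\log(1/\delta)/(N_*\theta t^2)}\big)$. Then the divergence for $N$ users is at most $\frac12\log(1/\delta)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\sqrt\delta>2\delta$. So under one of the two models, an estimator misses by at least half the parameter difference with probability greater than $\delta$.

This proves the first bound. It also proves the second when $\theta\le1$, because then $\theta t^2=t^3$. For a given $\kappa$ the alternative does not depend on $n$, and divergences add over users. This gives the statement for unequal lengths in Section 3.2.

For the second bound with $\theta>1$, use $P'=((1-\kappa)p,x,0)$ instead. By (14), the divergence is at most $2p^2\kappa^2e^{2\theta}$. Revealing the state bounds it by $Cp\kappa^2$. It is therefore at most $C\kappa^2Q_{10}(p,\theta)$. Take $\kappa=c\min(1,\sqrt{\log(1/\delta)/N_*})$ and argue as before. ∎

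**Proof of Proposition 1.** Use the base model. Let $U_r$ be the average, over all sets of $r$ positions in a history, of the product of the signs in those positions. The empirical moment tensors are equivalent to the averages $\hat m_1,\hat m_2,\hat m_3$ of $U_1,U_2,U_3$ over users.

At the base model, the map $(p,x,y)\mapsto(m_1,m_2,m_3)$ has Jacobian determinant $p(1-p)x^4\ne0$. With probability tending to one, the empirical moments are therefore the exact moments of a nearby two-state model. The estimator must return that model.

At the base model, $\mathrm dm_3-x\,\mathrm dm_2=px^2\,\mathrm dx$. By the delta method, $\sqrt N(\hat x-x)$ is asymptotically normal with variance $\operatorname{Var}(U_3-xU_2)/(p^2x^4)$.

The variable $U_3-xU_2$ has mean zero. Under $P_0$, the variables $U_2$ and $U_3$ are orthogonal, and $\mathbb EU_2^2=1/\binom n2$. Hence
$$\operatorname{Var}(U_3-xU_2)\ge(1-p)\,x^2\Big/\binom n2\ge\frac{x^2}{n^2}.$$
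The asymptotic variance of $\sqrt N(\hat x-x)$ is thus at least $1/(2np^2\theta)$. Since $\|\hat\mu_1-\mu_1\|^2=(\hat x-x)^2/2$, the proposition follows. ∎
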